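\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\h}{\tfrac12}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Minimax Optimal Algorithms for\\
Unconstrained Linear Optimization over Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

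\begin{abstract}
  We compute exact minimax strategies for unconstrained online linear
  games whose gradients are $n \times n$ matrices of operator norm at
  most one.  For scalar or diagonal gradients, McMahan (2013) showed
  that the value of the game is the expected benchmark reward under
  random signs.  We prove that this formula survives the loss of
  commutativity for a convex benchmark reward $\tr f(G)$ whenever
  $f''$ is convex, and that this condition is necessary if the formula
  is to hold at every location and scale.  The proof settles a
  conjecture of Gong, Li, Wang and Zhang on a trace inequality.  For
  an arbitrary convex $f$, we show that the value of the $T$-round
  game is at most $n \E f(\sqrt{\pi T/2}\,Z)$, with $Z$ standard
  normal.  The constant $\pi/2$ is optimal.

  These results extend to rectangular matrices and yield explicit
  algorithms.  We solve the Schatten-$p$ game exactly for all
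  $p \ge 3$.  For prediction with density matrices we improve the
  $\sqrt{2T\ln n}$ regret of matrix multiplicative weights to
  $\sqrt{T(2\ln n - \ln\ln n + \BO(1))}$, which is optimal for large
  $T$ up to the $\BO(1)$ term.  Finally, we give a strategy for
  betting on a large eigenvalue, which yields a matrix Azuma
  inequality with a true Gaussian tail.
\end{abstract}

\section{Introduction}
Exact solutions of online learning games usually come from a reduction
to one dimension.  \citet{mcmahan13} solved the unconstrained game on
an interval, and with it every game that splits into independent
coordinates.  \citet{mo14} treated benchmarks that depend on a single
Euclidean norm.  In this work we solve games in which the adversary
moves $n$ eigenvalues at once and can also change the eigenbasis on
every round, so that neither reduction applies.

Let $\Hn$ be the space of $n\times n$ real symmetric matrices, or of
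complex Hermitian matrices (everything below holds for both), with
$\ip{g}{x} = \tr(gx)$ and operator norm $\norm{\cdot}$.  On round
$t = 1,\dots,T$ the player picks any $x_t \in \Hn$, the adversary
replies with $g_t \in \G = \{g\in\Hn : \norm{g}\le 1\}$, and the
player pays $\ip{g_t}{x_t}$.  Performance is measured against a
benchmark $L$ by
\begin{equation}\label{eq:regret}
  \Regret = \sum_{t=1}^T \ip{g_t}{x_t} - L(g_1,\dots,g_T).
\end{equation}
We write $G_t = g_1+\dots+g_t$ and $G = G_T$.  Our main interest is in
\emph{spectral} benchmarks,
\begin{equation}\label{eq:spectral}
  L(G) = -\tr f(G) = -\sum_{i=1}^n f(\lambda_i(G)),
  \qquad f:\R\to\R \text{ convex}.
\end{equation}
Throughout, $\eps_1,\eps_2,\dots$ are independent uniform signs,
$R_\tau = \eps_1+\dots+\eps_\tau$, and $Z$ is a standard normal
variable with density $\varphi$ and tail $\tail(z)=\Pr(Z\ge z)$.  When
all matrices are required to be diagonal, Theorem~1 and Corollary~2 of
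\citet{mcmahan13} say that the minimax regret is $n\E f(R_T)$.  We
call this the \emph{Rademacher formula}.  Its fate for general
matrices is decided by the class
\[
  \F = \{ f\in C^2(\R) : f'' \text{ is nonnegative and convex}\}.
\]
This class is closed under nonnegative combinations and affine changes
of variable.  It contains $e^{\eta y}$ and $y^2$, as well as $|y|^p$
and $(y-b)_+^p$ for $p\ge3$.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:regret} explains what spectral benchmarks measure.
Section~\ref{sec:gen} contains the three main results.
Theorem~\ref{thm:main} proves the Rademacher formula, and gives a
minimax algorithm, for all $f\in\F$ and all $n$ and $T$.
Theorem~\ref{thm:converse} shows that $\F$ is exactly the class for
which the formula holds at every location and scale, as soon as
$n\ge2$.  Theorem~\ref{thm:convex} covers every convex $f$: the matrix
adversary is never stronger than $n$ scalar Gaussians of variance
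$\pi T/2$, and no smaller variance will do.  Outside $\F$ this is a
bound, and we obtain the exact value only in special cases.
Section~\ref{sec:algs} applies these tools to Schatten penalties, to
prediction with density matrices, and to betting.
Figure~\ref{fig:results} collects the results.

\begin{figure}
\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|llll|}
\hline
setting & $-L(G)$ & minimax value & result\\
\hline
$f\in\F$ & $\tr f(G)$ & $n\E f(R_T)$ & Thm.~\ref{thm:main}\\
any convex $f$ & $\tr f(G)$ & $\le n\E f(\sqrt{\pi T/2}\,Z)$
  & Thm.~\ref{thm:convex}\\
Schatten, $p\ge3$ & $\frac1p\tr|G|^p$ & $\frac np\E|R_T|^p$
  & Thm.~\ref{thm:schatten}\\
density matrices & $-\lambda_{\min}(G)$
  & $\le\sqrt{T(2\ln n-\ln\ln n+\BO(1))}$ & Thm.~\ref{thm:experts}\\
betting & $\mathbf 1\{\lambda_{\max}(G)\ge z\sqrt T\}$
  & $\le \frac{2e^3}{9}\,n\tail(z)$ & Thm.~\ref{thm:bet}\\
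\hline
\end{tabular}
\caption{The games studied here, for $n\times n$ gradients with
$\norm{g_t}\le1$.  Every entry holds for every $T$.
Corollary~\ref{cor:rect} extends the first three rows to rectangular
matrices when $f$ is even.}\label{fig:results}
\end{center}
\end{figure}

\paragraph{The Value of the Matrix Game}
The conditional values are defined by $V_T=-L$ and
\begin{equation}\label{eq:rec}
  V_t(g_1,\dots,g_t) = \inf_{x\in\Hn}\ \sup_{g\in\G}\
   \ip{g}{x} + V_{t+1}(g_1,\dots,g_t,g).
\end{equation}
The value of the game is $V^T=V_0()$, and a player who attains the
infimum on each round is minimax optimal.  All our lower bounds use
one observation.  If the adversary draws $g_1,\dots,g_T\in\G$ as a
martingale difference sequence, every player has expected loss zero,
and so
\begin{equation}\label{eq:lower}
  V^T \ge \E[-L(g_1,\dots,g_T)].
\end{equation}

\paragraph{Related Work}
For binary outcomes the Rademacher formula goes back to
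\citet{cover65}.  \citet{ma13} express the value for more general
gradient sets as a supremum over martingales, which must then be
evaluated.  \citet{abernethy08} solved the standard game on the
Euclidean ball using an adversary who plays orthogonally to the
current sum, and we reuse that adversary.  \citet{mo14} solve radial
games in Hilbert space under curvature conditions that make the
adversary always orthogonal or always parallel.  They also introduced
the normal relaxation with variance $\pi T/2$, which beyond one
dimension they justify when each smoothed benchmark is of the parallel
type.  We prove that this bound on the value needs no such condition
and holds for matrices.  Later work has sharpened the one-dimensional
theory, including leading constants \citep{zcp22} and efficient,
additively sharp algorithms \citep{zr26}.

The closest work is that of \citet{gong25}, who design
comparator-adaptive algorithms for matrix prediction.  They use the
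spectral central difference that appears in \eqr{alg}, and they
identify \eqr{jensen} below, their \emph{one-sided Jensen's trace
inequality}, as the step needed to analyze it.  They show that it
fails for $|y|$, and prove it via Golden--Thompson when $f$ or $f''$
is the Laplace transform of a nonnegative function.  For those $f$,
Theorem~\ref{thm:main} would already follow from their inequality.
They conjecture the inequality for even monomials, with partial
results, and ask for a necessary and sufficient condition.
Lemma~\ref{lem:jensen} proves the conjecture, and
Theorem~\ref{thm:converse} gives such a condition for the inequality
to hold at all step sizes.  The potentials of
Sections~\ref{sec:experts} and~\ref{sec:bet} vanish on a half-line,
and so lie outside the Laplace class.

In scalar probability, replacing exponentials by functions such as
$(y-b)_+^3$ is an idea of \citet{eaton70}, developed by
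\citet{pinelis94,pinelis98,pinelis06}.  We borrow their scalar
comparisons and indicate where.  Bounding a divided difference by an
average of derivatives is, for monomials, a standard step in proofs of
the noncommutative Khintchine inequality \citep[see][]{vanhandel17}.

\section{Spectral Notions of Regret}\label{sec:regret}
A per-coordinate algorithm earns a large reward when the gradients
drift along one of $n$ directions fixed in advance.  In online
principal component analysis, or in learning a quantum state, finding
the directions is the whole problem.  The benchmark \eqr{spectral}
asks for the reward promised by the per-coordinate benchmark in the
best basis in hindsight.  Indeed, in any orthonormal basis the
diagonal of $G$ is a doubly stochastic average of its eigenvalues, so
\begin{equation}\label{eq:peierls}
  \sum_i f(G_{ii}) \le \tr f(G),
\end{equation}
with equality in an eigenbasis.  When the Rademacher formula holds,
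not knowing that basis costs the player nothing.

One could instead enclose $\G$ in the Frobenius ball of radius
$\sqrt n$ and use a Hilbert space algorithm.  This gives away too
much.  The enlarged adversary can take steps of size $\sqrt n$ along a
single rank-one projection, and for $f(y)=y^4$ this forces regret
$n^2\E R_T^4$, which is $n$ times the true value.

\paragraph{A Comparator Penalty Interpretation}
Let $f^*$ be the convex conjugate of $f$ and put
$\Psi(u)=\tr f^*(-u)$.  Applying \eqr{peierls} in an eigenbasis of
$u$, followed by the Fenchel--Young inequality, gives
$L(G)\le\ip{G}{u}+\Psi(u)$.  Equality holds when $-u$ is obtained from
$G$ by applying a subgradient of $f$ to each eigenvalue.  Thus $V^T$
is the smallest constant for which a player can guarantee
\[
  \sum_{t=1}^T\ip{g_t}{x_t-u} \le \Psi(u)+V^T
  \qquad\text{for all } u\in\Hn .
\]

\section{General Unconstrained Matrix Games}\label{sec:gen}
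We state the first theorem for a class wider than \eqr{spectral}, in
which the order of the gradients may matter.

\begin{theorem}\label{thm:main}
Suppose
\[
 -L(g_1,\dots,g_T)=\sum_{k=1}^K\tr\psi_k\Big(A_k+\sum_{t=1}^Tc_{k,t}\,g_t\Big)
\]
with $\psi_k\in\F$, $A_k\in\Hn$ and $c_{k,t}\in\R$.  Then for
$0\le t\le T$,
\begin{equation}\label{eq:condv}
 V_t(g_1,\dots,g_t)=\E\big[-L(g_1,\dots,g_t,\eps_{t+1}I,\dots,\eps_TI)\big].
\end{equation}
In particular, let $L(G)=-\tr f(G)$ with $f\in\F$, and put
$f_t(y)=\E f(y+R_{T-t})$.  Then $V_t=\tr f_t(G_t)$, the value of the
game is $V^T=n\E f(R_T)$, and a minimax optimal strategy is
\begin{equation}\label{eq:alg}
 x_{t+1}=\h\big(f_{t+1}(G_t-I)-f_{t+1}(G_t+I)\big).
\end{equation}
\end{theorem}

In one dimension, convexity pushes the adversary to $\pm1$, and
nothing more is needed.  Here convexity only pushes the adversary to a
reflection, which need not commute with $G_t$.  The next lemma shows
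that no reflection is better than $\pm I$.  We use two standard facts.
First, $M\mapsto\tr f(M)$ is convex if $f$ is convex, and monotone in
the semidefinite order if $f$ is nondecreasing
\citep[Theorem~2.10]{carlen10}.  Second, if $\psi\in C^1(\R)$ and $M$
is diagonal with entries $\lambda_i$, the Daleckii--Krein formula
\citep[Theorem~V.3.3]{bhatia97} gives
\begin{equation}\label{eq:dk}
 \Big(\frac{d}{dv}\Big|_{v=0}\psi(M+vB)\Big)_{ij}
 = B_{ij}\int_0^1\psi'\big(\theta\lambda_i+(1-\theta)\lambda_j\big)\,d\theta .
\end{equation}
In particular, the derivative of $\tr\psi(M+vB)$ at $v=0$ is
$\tr[B\psi'(M)]$.

\begin{lemma}\label{lem:jensen}
For all $f\in\F$, $S\in\Hn$, $g\in\G$ and $c\in\R$,
\begin{equation}\label{eq:jensen}
 \tr f(S+cg)\le
 \tr\Big[\frac{I+g}{2}f(S+cI)+\frac{I-g}{2}f(S-cI)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Replacing $(c,g)$ by $(-c,-g)$ changes neither side, so assume
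$c\ge0$.  The left side is convex in $g$ and the right side is affine.
Diagonalizing $g$ shows that it is a convex combination of matrices
with eigenvalues $\pm1$.  We may therefore assume $g=P-Q$, where $P$
is an orthogonal projection and $Q=I-P$.

We claim that for every $M\in\Hn$,
\begin{equation}\label{eq:mono}
 \frac{d}{dv}\Big|_{v=0}\tr\big[Pf'(M+vQ)\big]\ge0 .
\end{equation}
Work in an eigenbasis of $M$, with eigenvalues $\lambda_i$, and let
$\Gamma_{ij}=\int_0^1f''(\theta\lambda_i+(1-\theta)\lambda_j)\,d\theta$.
By \eqr{dk} the derivative is
\begin{align*}
 \sum_{i,j}P_{ji}Q_{ij}\Gamma_{ij}
 &=\sum_if''(\lambda_i)P_{ii}-\sum_{i,j}\Gamma_{ij}|P_{ij}|^2\\
 &=\sum_{i,j}\Big(\frac{f''(\lambda_i)+f''(\lambda_j)}{2}
    -\Gamma_{ij}\Big)|P_{ij}|^2,
\end{align*}
where the second line uses $P_{ii}=\sum_j|P_{ij}|^2$, a consequence of
$P=P^2$.  Each term is nonnegative because $f''$ is convex, which
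proves \eqr{mono}.

Since $M$ was arbitrary, $\tr[Pf'(S+uP+vQ)]$ is nondecreasing in $v$
for each fixed $u$.  Raising $v$ from $-c$ to $u$ inside the integral
below gives
\begin{align*}
 \tr f(S+cP-cQ)-\tr f(S-cI)
 &=\int_{-c}^{c}\tr\big[Pf'(S+uP-cQ)\big]\,du\\
 &\le\int_{-c}^{c}\tr\big[Pf'(S+uI)\big]\,du\\
 &=\tr\big[P\big(f(S+cI)-f(S-cI)\big)\big].
\end{align*}
This is \eqr{jensen}, because $P=(I+g)/2$ and $Q=(I-g)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\eqr{condv} is trivial for $t=T$.  Assume it for $t+1$, fix
$g_1,\dots,g_t$, and write $W(g)=V_{t+1}(g_1,\dots,g_t,g)$.  Then
$W(g)=\sum_k\tr\bar\psi_k(S_k+c_kg)$, where $c_k=c_{k,t+1}$,
\[
 S_k=A_k+\sum_{s\le t}c_{k,s}g_s,\qquad
 \bar\psi_k(y)=\E\psi_k\Big(y+\sum_{s>t+1}c_{k,s}\eps_s\Big).
\]
Each $\bar\psi_k$ is an average of translates of $\psi_k$, so it
satisfies \eqr{jensen}.  Hence the play
$x=\h\sum_k(\bar\psi_k(S_k-c_kI)-\bar\psi_k(S_k+c_kI))$ guarantees
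\begin{equation}\label{eq:step}
 \ip{g}{x}+W(g)\le\h\big(W(I)+W(-I)\big)\qquad\text{for all }g\in\G.
\end{equation}
No play does better, since for any $x$ the right side of \eqr{step} is
the average of the left side over $g=\pm I$.  So
$V_t=\h(W(I)+W(-I))$, which is \eqr{condv} for $t$, and $x$ attains
the infimum in \eqr{rec}.  For a spectral benchmark this $x$ is
\eqr{alg}.
\end{proof}

The scalar theorem needs only convexity of $f$.  The extra hypothesis
is forced, already by two rounds of play in dimension two.

\begin{theorem}\label{thm:converse}
Fix $n\ge2$ and a convex $f:\R\to\R$.  The following are equivalent.
\begin{enumerate}
\item[(a)] $f\in\F$.
\item[(b)] \eqr{jensen} holds for all $S\in\Hn$, $g\in\G$ and $c>0$.
\item[(c)] For all $m\in\R$, $c>0$ and $T\ge1$, the game with
  $L(G)=-\tr f(mI+cG)$ has value $n\E f(m+cR_T)$.
\item[(d)] Statement (c) holds for $T=2$.
\end{enumerate}
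\end{theorem}

\begin{proof}
Lemma~\ref{lem:jensen} shows that (a) implies (b).  The proof of
Theorem~\ref{thm:main} used only \eqr{jensen}, so (b) implies (c), and
(c) contains (d).  Now assume (d).  Let
\[
 J_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
 J_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
and let the adversary play $g_t=\eps_t(J_t\oplus I_{n-2})$ for
$t=1,2$.  The eigenvalues of $G$ are $\pm\sqrt2$, together with $n-2$
copies of $R_2$.  By \eqr{lower} and (d),
\begin{equation}\label{eq:fourth}
 f(m+\sqrt2c)+f(m-\sqrt2c)\le\h f(m+2c)+f(m)+\h f(m-2c).
\end{equation}
Any convolution $\tilde f$ of $f$ with a smooth, compactly supported
probability density also satisfies \eqr{fourth}.  For $\tilde f$, the
right side minus the left is $c^4\tilde f^{(4)}(m)/3+o(c^4)$ as
$c\to0$, so $\tilde f^{(4)}\ge0$.  Therefore $f^{(4)}\ge0$ as a
distribution.  A distribution on $\R$ with nonnegative second
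derivative is a convex function \citep[Theorem~4.1.6]{hormander83}.
So $f''$ is convex, and in particular continuous, and $f\in\F$.
\end{proof}

Outside $\F$, then, the adversary can profit from noncommutativity.
The next theorem gives a sharp limit on that profit.

\begin{theorem}\label{thm:convex}
Let $f:\R\to\R$ be any convex function and $L(G)=-\tr f(G)$.  For all
$n$ and $T$,
\begin{equation}\label{eq:sandwich}
 n\E f(R_T)\ \le\ V^T\ \le\ n\E f\big(\sqrt{\pi T/2}\,Z\big).
\end{equation}
The upper bound is guaranteed by running \eqr{alg} on an explicit
majorant $\hat f\in\F$ of $f$.  It holds with equality for $f(y)=|y|$,
for every $T$ and every even $n$.
\end{theorem}

The proof has two scalar ingredients.  The first is a comparison due
essentially to \citet{eaton70}: for $\psi\in\F$ of polynomial growth,
\begin{equation}\label{eq:eaton}
 \E\psi(R_T/\sqrt T)\le\E\psi(Z).
\end{equation}
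To see this for smooth $\psi$ and $T=1$, let $q$ be the cubic matching
$\psi$ and $\psi'$ at $\pm1$.  The Hermite remainder formula gives
$\psi(y)-q(y)=\psi^{(4)}(\zeta)(y^2-1)^2/24\ge0$ for some $\zeta$.
Since $\eps_1$ and $Z$ have the same first three moments,
$\E\psi(\eps_1)=\E q(\eps_1)=\E q(Z)\le\E\psi(Z)$.  Mollification
removes the smoothness assumption, and replacing the signs by
Gaussians one at a time gives \eqr{eaton}.  The second ingredient is
proved in Appendix~\ref{ap:hinge}.

\begin{lemma}\label{lem:hinge}
For $a\ge0$ define
\[
 h_a(y)=\begin{cases}
 \frac14(y+1)^2\big(1+a(y-2)\big)+\frac a4\big(-y-\frac1{3a}\big)_+^3,
   & a\le\frac13,\\[4pt]
 \frac1{12}\big(y-a+\frac43\big)_+^3, & a\ge\frac13,
 \end{cases}
\]
where $h_0(y)=\frac14(y+1)^2$.  Then $h_a\in\F$, $h_a(y)\ge(y-a)_+$
for all $y$, and $\E h_a(Z)\le\E(\sqrt{\pi/2}\,Z-a)_+$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
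The lower bound is \eqr{lower} with $g_t=\eps_tI$.  For the upper
bound, convexity provides constants $\alpha_0,\alpha_1$ and locally
finite nonnegative measures $\mu,\nu$ on $[0,\infty)$ with
\[
 f(\sqrt Ty)=\alpha_0+\alpha_1y+\int(y-a)_+\,\mu(da)+\int(-y-a)_+\,\nu(da).
\]
Define $\hat f$ by
\[
 \hat f(\sqrt Ty)=\alpha_0+\alpha_1y+\int h_a(y)\,\mu(da)+\int h_a(-y)\,\nu(da).
\]
For $y$ in a bounded set, only a bounded range of $a$ contributes, and
there $h_a$, $h_a'$ and $h_a''$ are uniformly bounded.  We may thus
differentiate twice under the integrals, and Lemma~\ref{lem:hinge}
gives $\hat f\in\F$ and $\hat f\ge f$.  By Theorem~\ref{thm:main}, the
minimax strategy for $\hat f$ has regret at most $n\E\hat f(R_T)$ with
respect to $L$.  By \eqr{eaton} and Lemma~\ref{lem:hinge},
\[
 \E h_a(\pm R_T/\sqrt T)\le\E h_a(Z)\le\E(\pm\sqrt{\pi/2}\,Z-a)_+ .
\]
Integrating over $a$ and using Tonelli's theorem gives
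$\E\hat f(R_T)\le\E f(\sqrt{\pi T/2}\,Z)$.

For the equality case, note that for $v\in\R^2$ the matrix
$J(v)=v_1J_1+v_2J_2$ has eigenvalues $\pm\norm{v}_2$.  On each round,
let the adversary choose a unit vector $v$ orthogonal to the sum of
its earlier vectors, give it a random sign, and play $n/2$ diagonal
copies of $J(v)$.  The final sum of the vectors has length $\sqrt T$,
so for even $n$ \eqr{lower} gives
\begin{equation}\label{eq:orth}
 V^T\ge\frac n2\big(f(\sqrt T)+f(-\sqrt T)\big).
\end{equation}
For $f(y)=|y|$ the right side is $n\sqrt T=n\E|\sqrt{\pi T/2}\,Z|$.
\end{proof}

Both the exact formula and the Gaussian bound extend to rectangular
matrices, with no dependence on the longer side.  The case $n=1$ below
is the game on the Euclidean ball.

\begin{corollary}\label{cor:rect}
Consider the game on real or complex $m\times n$ matrices, $m\ge n$,
with $\ip{g}{x}=\operatorname{Re}\tr(g^*x)$ and $\norm{g_t}\le1$.  Let
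$L(G)=-\sum_{i=1}^nf(\sigma_i(G))$, where the $\sigma_i$ are singular
values and $f$ is even and convex.  Then \eqr{sandwich} holds.  If
also $f\in\F$, then $V_t=\sum_if_t(\sigma_i(G_t))$ and
$V^T=n\E f(R_T)$, and a minimax optimal strategy is
\[
 x_{t+1}=\h\,U\big(f_{t+1}(\Sigma-I)-f_{t+1}(\Sigma+I)\big)W^*,
\]
where $G_t=U\Sigma W^*$ is a singular value decomposition with
$\Sigma$ of size $n\times n$.
\end{corollary}

\begin{proof}
Let $f\in\F$ be even, let $d(y)=\h(f(y+1)-f(y-1))$, and let
$S=U\Sigma W^*$.  We show that for $\norm g\le1$,
\begin{equation}\label{eq:rect}
 \sum_if(\sigma_i(S+g))\le\h\tr\big(f(\Sigma+I)+f(\Sigma-I)\big)
  +\ip{g}{Ud(\Sigma)W^*}.
\end{equation}
Equality holds at $g=\pm UW^*$, and each $f_t$ is even and in $\F$.
So \eqr{rect} lets the induction of Theorem~\ref{thm:main} go through
with $\pm UW^*$ in place of $\pm I$.  For a general even convex $f$,
the upper bound in \eqr{sandwich} then follows by using the majorant
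$\h(\hat f(y)+\hat f(-y))$.  The lower bound follows by playing random
signs times a fixed matrix with orthonormal columns.

To prove \eqr{rect}, change bases so that $W=I$ and $U$ consists of
the first $n$ coordinate vectors.  Let $A$ be the top $n\times n$
block of $g$.  Then $\norm A\le1$, and the right side of \eqr{rect} is
an affine function of $A$.  The function $w(s)=f(\sqrt s)$ is
nondecreasing and convex on $[0,\infty)$, because
$w'(s)=\h\int_0^1f''(\theta\sqrt s)\,d\theta$ and the even convex
function $f''$ is nondecreasing on $[0,\infty)$.  Since
$g^*g\preceq I$,
\[
 (S+g)^*(S+g)\preceq N(A):=\Sigma^2+\Sigma A+A^*\Sigma+I,
\]
so the left side of \eqr{rect} is at most $\tr w(N(A))$.  The matrix
$N(A)=(\Sigma+A)^*(\Sigma+A)+I-A^*A$ is positive semidefinite for
every contraction $A$, and $\tr w(N(A))$ is convex in $A$.  By the
singular value decomposition, every contraction is a convex
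combination of unitary (in the real case, orthogonal) matrices.  It
thus suffices to bound $\tr w(N(A))$ for unitary $A$, when it equals
$\sum_if(\sigma_i(\Sigma+A))$.  Apply Lemma~\ref{lem:jensen} with
$c=1$ to
\[
 S'=\begin{pmatrix}0&\Sigma\\\Sigma&0\end{pmatrix},\qquad
 g'=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.
\]
The eigenvalues of $S'+g'$ are $\pm\sigma_i(\Sigma+A)$.  As $d$ is
odd, $d(S')$ is $S'$ with $\Sigma$ replaced by $d(\Sigma)$.  So
\eqr{jensen} is exactly twice the required inequality.
\end{proof}

\paragraph{A recipe for minimax optimal matrix algorithms}
For $f\in\F$, \eqr{alg} says to diagonalize $G_t$, apply McMahan's
scalar minimax rule to each eigenvalue, and play the result in the
same eigenbasis.  A round costs one eigendecomposition and
$\BO(n(T-t))$ evaluations of $f$, or fewer when $f_t$ has a closed
form.  For a benchmark outside $\F$, one first chooses a majorant in
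$\F$ with small expectation.

\section{Deriving Matrix Algorithms}\label{sec:algs}
We now work through three games, beginning with one that
Theorem~\ref{thm:main} solves directly.

\subsection{Schatten penalties have a threshold at $p=3$}
Take $f(y)=|y|^p/p$.  For $p>1$ this corresponds to the penalty
$\Psi(u)=\tr|u|^{p'}/p'$ with $1/p+1/p'=1$.  For $p=1$ it corresponds
to standard regret against the unit ball of the operator norm.

\begin{theorem}\label{thm:schatten}
If $p=2$ or $p\ge3$, then $V^T=\frac np\E|R_T|^p$.  If $1\le p\le2$
and $n$ is even, then $V^T=\frac npT^{p/2}$.  If $2<p<3$, $n\ge2$ and
$T\ge4$, then $V^T>\frac np\E|R_T|^p$.
\end{theorem}

\begin{proof}
In the first case $f\in\F$.  In the second, concavity of $s^{p/2}$
gives $|y|^p\le T^{p/2}+\frac p2T^{p/2-1}(y^2-T)$.  Applying
Theorem~\ref{thm:main} to this quadratic majorant gives the upper
bound, and \eqr{orth} matches it.

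In the third case let $m=T-2\ge2$, and let $q$ be the cubic matching
$f$ and $f'$ at $m\pm\sqrt2$.  Since $f^{(4)}<0$ on $(m-2,m+2)$, the
Hermite remainder formula gives $f<q$ at $m-2$, $m$ and $m+2$.  The
variables $R_2$ and $\sqrt2\eps_1$ have the same first three moments,
so $\E f(m+R_2)<\E f(m+\sqrt2\eps_1)$.  Let the adversary play
$\eps_tI$ throughout, with one exception: if the first $T-2$ signs are
all positive, it finishes with the two moves from the proof of
Theorem~\ref{thm:converse}.  The exception strictly increases
$\E\tr f(G)$, and \eqr{lower} applies.
\end{proof}

For even integers $p$ the minimax strategy is a polynomial in $G_t$,
and no eigendecomposition is needed.  For example, $p=4$ gives
$V^T=n(3T^2-2T)/4$ and $x_{t+1}=-G_t^3-(3(T-t)-2)\,G_t$.

\subsection{Second-order optimal regret against density matrices}
\label{sec:experts}
Now restrict both the player and the comparator to the density
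matrices, $\{x\succeq0:\tr x=1\}$, so that $L(G)=\lambda_{\min}(G)$.
The best general bound known to us for this game is $\sqrt{2T\ln n}$,
achieved by matrix multiplicative weights \citep{tsuda05,arora07}.
Its leading constant is optimal.  We improve it for every $n\ge2$ and
identify the next term.

Fix $b\in\R$, and define
\[
 s=\sqrt T\,\big(n\E(Z-b)_+^5\big)^{1/5},\qquad
 F_t(y)=\frac{\E\big(y+\sqrt{T-t}\,Z\big)_+^5}{5s^4}.
\]
Writing $S_t=-G_t$, the algorithm plays
\begin{equation}\label{eq:expalg}
 x_{t+1}=\h\big(F_{t+1}(S_t-aI+I)-F_{t+1}(S_t-aI-I)\big),
\end{equation}
where on each round the scalar $a$ is chosen to make $\tr x_{t+1}=1$.
(Normalizing by a shift is familiar from \citet{audibert09}.)  Such an
$a$ exists because the trace is continuous in $a$, and tends to $0$ as
$a\to\infty$ and to $\infty$ as $a\to-\infty$.  Also
$x_{t+1}\succeq0$, since $F_{t+1}$ is nondecreasing.

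\begin{theorem}\label{thm:experts}
Let $n\ge2$ and $\beta=\sqrt{2\ln n-\ln\ln n}$.  For every $T$, the
algorithm of \eqr{expalg} has $\Regret\le\rho(b)\sqrt T$, where
$\rho(b)=b+(n\E(Z-b)_+^5)^{1/5}$.  Moreover,
\[
 \inf_b\rho(b)<\sqrt{2\ln n}\qquad\text{and}\qquad
 \rho(\beta)\le\beta+\frac{2.2}{\beta}.
\]
Conversely, even if the player is unconstrained,
$\liminf_{T\to\infty}V^T/\sqrt T\ge\beta-\BO(1/\beta)$.
\end{theorem}

\begin{proof}
We use the one-step case of \citet[Theorem~2.1]{pinelis06}: if $\xi$
has mean zero and takes values in an interval of length $2$, then
$\E(y+\xi)_+^5\le\E(y+Z)_+^5$ for all real $y$.  For such $\xi$ it
follows that
\begin{equation}\label{eq:pinelis}
 \E F_{t+1}(y+\xi)\le F_t(y).
\end{equation}
Define $\Omega_t(S)=\inf_{z\in\R}\{z+\tr F_t(S-zI)\}$.  We claim that
for all $g\in\G$,
\begin{equation}\label{eq:adm}
 \ip{g}{x_{t+1}}+\Omega_{t+1}(S_t-g)\le\Omega_t(S_t).
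\end{equation}
Consider the convex function $K(z)=z+\tr F_{t+1}(S_t-zI)$.  The
condition $\tr x_{t+1}=1$ says exactly that $K(a-1)=K(a+1)$; call this
common value $k$.  Take $z=a$ in the definition of $\Omega_{t+1}$ and
apply Lemma~\ref{lem:jensen} to $F_{t+1}\in\F$.  This bounds the left
side of \eqr{adm} by $\h(K(a-1)+K(a+1))=k$.

By convexity, $K'(a-1)\le0\le K'(a+1)$.  So there is a possibly biased
random sign $\chi$ with $\E K'(a-\chi)=0$.  The convex function
$z\mapsto\E K(z-\chi)$ is then minimized at $a$, where it equals $k$.
Put $\xi=\chi-\E\chi$.  For every $z$, \eqr{pinelis} applied to each
eigenvalue gives
\[
 k\le\E K(z-\xi)=z+\E\tr F_{t+1}(S_t-zI+\xi I)\le z+\tr F_t(S_t-zI).
\]
Hence $k\le\Omega_t(S_t)$, proving \eqr{adm}.

The tangent to $F_T$ at $s$ gives $F_T(y)\ge y-4s/5$.  As $F_T\ge0$,
we get $\Omega_T(S_T)\ge\lambda_{\max}(S_T)-4s/5=-L(G)-4s/5$.  Taking
$z=b\sqrt T$ gives $\Omega_0(0)\le b\sqrt T+s/5$.  Summing \eqr{adm}
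over $t$ therefore yields $\Regret\le b\sqrt T+s=\rho(b)\sqrt T$.

Next we bound $\rho$.  Let $\eta=\sqrt{2\ln n}$ and $b=\eta-5/\eta$.
Since $(1+y/5)_+^5<e^y$ for $y\ne0$,
\[
 n\E(Z-b)_+^5<(5/\eta)^5\,n\E e^{\eta(Z-\eta)}=(5/\eta)^5,
\]
so $\rho(b)<\eta$.  For the second bound, note that
$\varphi(\beta+y)\le\varphi(\beta)e^{-\beta y}$ and
$n\varphi(\beta)=\sqrt{\ln n/(2\pi)}\le\beta/\sqrt{2\pi}$.  Thus
\[
 n\E(Z-\beta)_+^5\le\frac{120\,n\varphi(\beta)}{\beta^6}
 \le\frac{120}{\sqrt{2\pi}\,\beta^5}<\Big(\frac{2.2}{\beta}\Big)^5.
\]

Finally, let the $g_t$ be diagonal with independent random signs.  By
\eqr{lower}, $V^T$ is at least the expected maximum of $n$ independent
copies of $R_T$.  Divided by $\sqrt T$, this converges to the expected
maximum of $n$ independent standard normals, by the central limit
theorem and boundedness in $L^2$.  That expectation is
\[
 \sqrt{2\ln n}-\frac{\ln\ln n+\BO(1)}{2\sqrt{2\ln n}}
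\]
\citep[Section~28.6]{cramer46}, which is $\beta-\BO(1/\beta)$.
\end{proof}

\subsection{Betting on a large eigenvalue}\label{sec:bet}
A gambler who starts with capital $C$ has wealth
$C-\sum_{s\le t}\ip{g_s}{x_s}$ after round $t$.  Suppose the gambler
may never go into debt, and must end with at least one dollar whenever
$\lambda_{\max}(G)\ge z\sqrt T$.  An exponential benchmark achieves
this with capital $ne^{-z^2/2}$.  A cubic one saves a factor of order
$z$.

\begin{theorem}\label{thm:bet}
For every $z>0$, the least sufficient capital $C$ satisfies
\[
 1-\big(1-\Pr(R_T\ge z\sqrt T)\big)^n\ \le\ C\ \le\
 \frac{2e^3}{9}\,n\tail(z).
\]
Further, every martingale difference sequence $g_1,\dots,g_T\in\G$
satisfies
\begin{equation}\label{eq:azuma}
 \Pr\Big(\max_{t\le T}\lambda_{\max}(G_t)\ge z\sqrt T\Big)
 \le\frac{2e^3}{9}\,n\tail(z).
\end{equation}
\end{theorem}

\begin{proof}
Against independent diagonal signs the expected final wealth is $C$,
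which gives the lower bound.  For the upper bound, let
$r=\varphi(z)/\tail(z)$ and $b=z-3/r$, and run \eqr{alg} with
$f(y)=(y/\sqrt T-b)_+^3/(z-b)^3$ and capital $V^T$.  By \eqr{step} and
Jensen's inequality, the wealth after round $t$ is at least
$\tr f_t(G_t)\ge\tr f(G_t)$.  This is nonnegative, and it is at least
one if $\lambda_{\max}(G_t)\ge z\sqrt T$.

We bound $V^T$ as in \citet{pinelis98}.  Log-concavity of $\tail$
gives $\tail(y)\le\tail(z)e^{-r(y-z)}$ for all $y$.  By
Theorem~\ref{thm:main} and \eqr{eaton},
\[
 \frac{V^T}{n}\le\frac{\E(Z-b)_+^3}{(z-b)^3}
 =\frac{r^3}{27}\int_b^\infty3(y-b)^2\,\tail(y)\,dy
 \le\frac{r^3}{27}\cdot\frac{6e^3\,\tail(z)}{r^3}
 =\frac{2e^3}{9}\tail(z).
\]
Against a martingale difference sequence the wealth is a nonnegative
martingale, so Doob's maximal inequality gives \eqr{azuma}.
\end{proof}

When $n\tail(z)\le1$, the limit of the lower bound as $T\to\infty$ is
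at least $(1-1/e)\,n\tail(z)$, so the two bounds then agree up to an
absolute constant.  The constant $2e^3/9$ is the one
\citet{pinelis94} obtained for scalar Rademacher sums.  Passing to
matrix martingales costs only the factor $n$, which diagonal matrices
already require.

\appendix
\section{A Smooth Majorant of the Hinge}\label{ap:hinge}

\begin{proof}[Proof of Lemma~\ref{lem:hinge}]
Both formulas give $h_{1/3}(y)=(y+1)_+^3/12$.  For $a\le1/3$, the
polynomial part of $h_a$ is $\frac14(y+1)^2+\frac a4(y^3-3y-2)$, and
differentiating gives $h_a''(y)=\h(1+3ay)_+$.  Hence $h_a\in\F$.  The
truncated cubic vanishes for $y\ge-1$, so
\[
 h_a(-1)=h_a'(-1)=0,\qquad h_a(1)=1-a,\qquad h_a'(1)=1.
\]
The lines $0$ and $y-a$ are thus tangent to the convex function $h_a$,
and $h_a(y)\ge(y-a)_+$.  For $a\ge1/3$, both properties follow from
$h_a(y)=h_{1/3}(y-a+\frac13)$.

It remains to compare $w(a)=\E h_a(Z)$ with
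$u(a)=\E(\sqrt{\pi/2}\,Z-a)_+$.  We have
\[
 u(0)=\h,\qquad u'(0)=-\h,\qquad u''(a)=\tfrac1\pi e^{-a^2/\pi}.
\]

\emph{The range $0\le a\le1/3$.}  Here $u''\ge1/4$, so
$u(a)\ge(1-a)/2+a^2/8$.  Clearly $w(0)=\h$.  For $a>0$ put $b=1/(3a)$.
Maximizing over $b$ shows that $b(y-b)_+^3\le\frac{27}{256}y_+^4$, and
$\E Z_+^4=3/2$.  Therefore
\[
 w(a)=\frac{1-a}2+\frac a4\E(Z-b)_+^3
 \le\frac{1-a}2+\frac{243}{2048}a^2\le u(a).
\]

\emph{The range $a\ge1/3$.}  Now put $b=a-4/3$, and let
$M(b)=\E(Z-b)_+$ and $r=\tail(b)/M(b)$.  Then $w''(a)=\h M(b)$ and
$M'=-\tail$, so
\[
 \frac{d}{da}\ln\frac{u''(a)}{w''(a)}=r-\frac{2a}\pi .
\]
Integration by parts gives $\E(Z-b)_+^2=\tail(b)-bM(b)$.  By
Cauchy--Schwarz, $M(b)^2\le\tail(b)(\tail(b)-bM(b))$, which rearranges
to $b\le r-1/r$.  Consequently
\[
 r-\frac{2a}\pi\ \ge\ r-\frac23\Big(r-\frac1r+\frac43\Big)
 =\frac r3+\frac2{3r}-\frac89\ \ge\ \frac{2\sqrt2}3-\frac89\ >\ 0.
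\]
So $u''/w''$ is increasing.  It tends to infinity, since
$M(b)\le\varphi(b)$ for $b\ge0$.  Hence there is an $a_0\ge1/3$ such
that $D=u-w$ is concave on $[1/3,a_0]$ and convex on $[a_0,\infty)$.
Both $D$ and $D'$ vanish at infinity, so
$D(a)=\int_a^\infty(y-a)D''(y)\,dy\ge0$ for $a\ge a_0$.  We showed
above that $D(1/3)\ge0$, and concavity then gives $D\ge0$ on
$[1/3,a_0]$ as well.
\end{proof}

\end{document}
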